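\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE\bf On the critical efficiency for entanglement in mean-field
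Belavkin filtering: two particles versus $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ finite-dimensional quantum particles, coupled in pairs by
$A/N$, individually measured through diffusive channels of efficiency $\eta$,
and driven by bounded local controls. We ask whether $N$ particles can become
entangled at an efficiency at which two cannot. There is a number
$\theta_N\in[0,\infty]$ such that the Belavkin filter stays separable for all
separable initial states if and only if $1-\eta\ge\theta_N$. In that case it is
exactly the filter of a classical system of $N$ interacting pure states. Our
main result compares $\theta_N$ with the explicit number $\theta_2$. For
qubits, and in any dimension when there are at most two channels per particle,
$\theta_N\le\theta_2$, with equality for even $N$. In general
$\theta_N\le\sqrt{2-2/N}\,\theta_2$. For every $N$ this bound is attained in a
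suitable dimension, and $\theta_3>\theta_2$ already occurs for qutrits. When
$1-\eta<\sup_N\theta_N$, the uncontrolled filter started from suitable product
states lies, at small positive times, at a mean distance from the separable
states that is bounded below uniformly for large $N$.

\textit{Keywords:} Quantum filtering, Mean-field Belavkin equation, Imperfect
measurement, Separability, Particle methods.
\end{abstract}

\section{Introduction}

In a classical mean-field (MF) model each of the $N$ agents has a state of its
own, and it feels the others through their empirical measure:
\[
\dd X^j_t=b(X^j_t,u^j_t,\mu^N_t)\dd t+\sigma(X^j_t,\mu^N_t)\dd B^j_t,
\qquad \mu^N_t=\frac1N\sum_{k=1}^N\delta_{X^k_t}.
\]
This description is exact for every $N$. An approximation is made only when
$\mu^N_t$ is replaced by its limit.

Chalal, Amini and Guo \cite{CAG} point out that entanglement stands in the way
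of such a description for continuously measured quantum particles. They study
the MF Belavkin equation with a detector efficiency $\eta\le1$, and they
simulate it with $N$ classical particles in place of the $4^N-1$ equations of
the $N$-qubit filter. Now the signal lost by an imperfect detector acts as
local noise, and local noise works against entanglement. So one may hope that
below some efficiency a classical particle system is exact. For MF theory, the
issue is how this efficiency depends on $N$. \emph{Can the $N$-particle filter
become entangled at an efficiency at which the two-particle filter of the same
model cannot?}

The MF limit of the filter was established by Kolokoltsov \cite{K1,K2} for pure
states and perfect detection. It has since been extended to infinite dimension
\cite{dBGH} and to mixed states with arbitrary efficiency \cite{Guo}, and its
fluctuations are studied in \cite{Kar}. These results approximate fixed
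marginals on bounded time intervals, and they do not decide whether the full
state is entangled. The competition between noise and interaction has mainly
been studied for the unconditioned Lindblad equation. For two parties, Kafri,
Taylor and Milburn \cite{KTM} and Di\'osi and Tilloy \cite{DT} realize an
interaction by measurement and feedback, at the price of a minimal noise.
Conditions for the onset of bipartite entanglement are given in
\cite{BFP,LMC,WPP}. For many particles, strong enough noise is known to allow
classical simulation \cite{DT,TC,LDJ}. We know of no earlier sharp comparison
between the two-body and the $N$-body thresholds for general interactions and
measurements.

Below we first identify the critical efficiency $1-\theta_N$ of the
$N$-particle filter (Theorem~\ref{thm1}). We then answer the question
(Theorem~\ref{thm2}). The answer is no for qubits, whatever the interaction and
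the measurement operators. In every dimension $d\ge3$ there are models for
which it is yes. Sharing the noise of each particle among its $N-1$ partners
gives the elementary bound $\theta_N\le(2-2/N)\theta_2$. We show that the best
constant valid in all dimensions is the square root of this one.

Several known ideas enter the proofs. Our noise is parametrized as in Wiseman
and Di\'osi \cite{WD}. Producing a pair interaction through the covariance of a
noise acting on product states is the principle of \cite{CCD}, see also
\cite{DT}. The criterion of Theorem~\ref{thm1} is an infinitesimal analogue of
the Gaussian separability criterion of Werner and Wolf \cite{WW}, and its
witness is a local uncertainty relation in the sense of \cite{HT}.
Theorem~\ref{thm2} rests on a trace norm inequality (Lemma~\ref{lem2}). Its
counterpart for real symmetric matrices with scalar entries is due to
Einollahzadeh \cite{Ein}, who also shows that the constant is worse for
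Hermitian matrices. We need complex symmetric matrices, for which we adapt his
use of a positive definite kernel, and matrices with block entries, which
require another argument.

\subsection{Preliminaries}
Let $\HH=\C^d$ with $d\ge2$. Inner products are antilinear in the first
variable. For a matrix $O$ we write $O^\dag$, $O^\top$, $\bar O$ for its
adjoint, transpose and complex conjugate, and $\|O\|$, $\|O\|_p$ for its
operator and Schatten norms. We identify $x\otimes y$ with the matrix
$xy^\top$, so that $\langle x\otimes y,K\rangle=x^\dag K\bar y$. For a unit
vector $\psi$, set $q_\psi=I-\psi\psi^\dag$. An operator $O$ on $\HH$ acting on
the $j$-th factor of $\HH^{\otimes N}$ is denoted by $\mathbf O_j$, and
$\mathbf A_{jk}$ is defined likewise.

A density matrix on $\HH^{\otimes N}$ is \emph{separable} if it is a convex
combination of pure product states, and \emph{entangled} otherwise. The
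separable states form a compact convex set, and $\dist(\brho)$ denotes the
trace norm distance from $\brho$ to this set. For Hermitian $X$, set
$\Var_{\brho}X=\tr(\brho X^2)-\tr(\brho X)^2$.

We use Takagi's factorization \cite[Section 4.4]{HJ}: every complex symmetric
matrix $\Theta$ can be written as $\sum_\alpha v_\alpha v_\alpha^\top$, with
orthogonal vectors $v_\alpha$ in the range of $\Theta$ and
$\sum_\alpha|v_\alpha|^2=\|\Theta\|_1$.

\section{Quantum filtering for $N$ controlled particles}

A \emph{model} consists of Hermitian matrices $H,\hat H$ on $\HH$, measurement
operators $L_1,\dots,L_r$ on $\HH$, and a Hermitian operator $A$ on
$\HH\otimes\HH$ that commutes with the exchange of the two factors. The setting
of \cite{CAG} has $r=1$. We call the measurement \emph{complete} if the real
span of $I,L_1,\dots,L_r$ contains all Hermitian matrices. For $N\ge2$, let
$\bL_{ja}$ be $L_a$ acting on particle $j$, and set
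\begin{align*}
\mathbf H_t&=\sum_j\big(\mathbf H_j+u^j_t\hat{\mathbf H}_j\big)
+\frac1N\sum_{j<k}\mathbf A_{jk},\\
\Lc_t\brho&=-\iu[\mathbf H_t,\brho]+\sum_{j,a}\Big(\bL_{ja}\brho\bL_{ja}^\dag
-\tfrac12\{\bL_{ja}^\dag\bL_{ja},\brho\}\Big).
\end{align*}
In particular, the two-particle system has coupling $A/2$. For $\eta\in[0,1]$,
the Belavkin equation and the records are
\begin{align}
\dd\brho_t&=\Lc_t\brho_t\,\dd t+\sqrt\eta\sum_{j,a}\Big(\bL_{ja}\brho_t
+\brho_t\bL_{ja}^\dag-\tr\big((\bL_{ja}+\bL_{ja}^\dag)\brho_t\big)\brho_t\Big)
\dd W^{ja}_t,\label{bel}\\
\dd Y^{ja}_t&=\sqrt\eta\,\tr\big((\bL_{ja}+\bL_{ja}^\dag)\brho_t\big)\dd t
+\dd W^{ja}_t.\nonumber
\end{align}
A \emph{control} $(u^j_t)$ is a bounded, real, progressively measurable
functional of all the records $Y$.

We use the standard construction by change of measure \cite{BG}, on an
arbitrary interval $[0,T]$. Let $Y$ be a Brownian motion under a probability
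$\QQ$, and solve the linear equation
\begin{equation}\label{lin}
\dd R_t=\Lc_tR_t\,\dd t+\sqrt\eta\sum_{j,a}\big(\bL_{ja}R_t+R_t\bL_{ja}^\dag\big)
\dd Y^{ja}_t,\qquad R_0=\brho_0 .
\end{equation}
The physical probability $\PP=\tr(R_T)\,\QQ$ is equivalent to $\QQ$. Under
$\PP$, the process $W$ is a Brownian motion and $\brho_t=R_t/\tr R_t$ solves
\eqref{bel}.

\begin{remark}
The bounded Lipschitz feedback laws of \cite{CAG}, which depend on the
marginals of $\brho_t$, define controls in this sense. Indeed, written in terms
of $Y$, the closed-loop equation has locally Lipschitz coefficients, so its
solution is a functional of $Y$.
\end{remark}

\section{Classical particle system and critical efficiency}

\subsection{Interacting pure states}
For a matrix $m$ on $\HH$, let $A^m=\tr_2\big(A(I\otimes m)\big)$. We look for
rank-one projectors $\bpi_t=(\pi^1_t,\dots,\pi^N_t)$ that interact through the
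empirical means $m^j_t=\frac1N\sum_{k\ne j}\pi^k_t$. With
$H^j_t=H+u^j_t\hat H+A^{m^j_t}$, the system is
\begin{align}
\dd\pi^j_t={}&-\iu[H^j_t,\pi^j_t]\dd t+\sum_a\Big(L_a\pi^j_tL_a^\dag
-\tfrac12\{L_a^\dag L_a,\pi^j_t\}\Big)\dd t\nonumber\\
&+\sqrt\eta\sum_a\Big(L_a\pi^j_t+\pi^j_tL_a^\dag
-\tr\big((L_a+L_a^\dag)\pi^j_t\big)\pi^j_t\Big)\dd B^{ja}_t\nonumber\\
&+\sum_a\Big((I-\pi^j_t)L_a\pi^j_t\,\dd Z^{ja}_t+\text{adjoint}\Big),
\label{part}\\
\dd Y^{ja}_t={}&h^{ja}_t\dd t+\dd B^{ja}_t,\qquad
h^{ja}_t=\sqrt\eta\,\tr\big((L_a+L_a^\dag)\pi^j_t\big).\label{obs}
\end{align}
Here $B$ is a real Brownian motion, and $Z$ is a continuous martingale in
$\C^{Nr}$ with
\begin{equation}\label{noise}
\dd Z\,\dd Z^\dag=(1-\eta)I\,\dd t,\qquad \dd Z\,\dd Z^\top=U_t\,\dd t,\qquad
\dd Z\,\dd B^\top=0 .
\end{equation}
Up to the self-interaction term, the first two lines of \eqref{part} are the
particle method of \cite{CAG}. The third line accounts for the lost signal. By
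Takagi's factorization, a complex symmetric matrix $U$ can occur in
\eqref{noise} if and only if $\|U\|\le1-\eta$.

\subsection{Critical efficiency}
For unit vectors $\psi,\varphi$, define the $d\times r$ and $d\times d$ matrices
\[
G(\psi)=\big(q_\psi L_1\psi,\dots,q_\psi L_r\psi\big),\qquad
K(\psi,\varphi)=-\iu\,(q_\psi\otimes q_\varphi)A(\psi\otimes\varphi).
\]
The matrix $K(\psi,\varphi)=K(\varphi,\psi)^\top$ is the part of the
interaction that the mean field misses. A \emph{configuration} is a tuple
$\bpsi=(\psi_1,\dots,\psi_N)$ of unit vectors, and we write $G_j=G(\psi_j)$ and
$K_{jk}=K(\psi_j,\psi_k)$. Let $\Uc(\bpsi)$ be the set of complex symmetric
matrices $U$, with $r\times r$ blocks $U_{jk}$, such that
\begin{equation}\label{match}
G_jU_{jk}G_k^\top=\frac1NK_{jk}\qquad\text{for all }j\ne k .
\end{equation}
The diagonal blocks are not constrained by \eqref{match}. The set $\Uc(\bpsi)$
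depends only on the projectors $\psi_j\psi_j^\dag$. With
$\min\emptyset=\infty$, define
\[
\theta_N(\bpsi)=\min_{U\in\Uc(\bpsi)}\|U\|,\qquad
\theta_N=\sup_{\bpsi}\theta_N(\bpsi),\qquad
\eta_N=1-\theta_N,\qquad \eta_\infty=\inf_{N\ge2}\eta_N .
\]
Finally, let $\kappa\in[0,\infty]$ be the smallest constant such that
\begin{equation}\label{kappa}
\big|\langle\xi\otimes\zeta,A(\psi\otimes\varphi)\rangle\big|\le
\kappa\,|G(\psi)^\dag\xi|\,|G(\varphi)^\dag\zeta|
\end{equation}
for all unit vectors $\psi,\varphi$ and all $\xi\perp\psi$,
$\zeta\perp\varphi$, with $\kappa=\infty$ if no finite constant works. Note
that $|G(\psi)^\dag\xi|^2=\sum_a|\langle\xi,L_a\psi\rangle|^2$.

\section{Main results}

The first theorem shows that $\eta_N$ is the critical efficiency. The second
one describes its dependence on $N$.

\begin{theorem}[critical efficiency]\label{thm1}
Fix a model and $\eta\in[0,1]$.
\begin{enumerate}
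\item[(i)] Let $\eta\le\eta_N$. For every control and every separable
$\brho_0$, the system \eqref{part}--\eqref{noise} has a weak solution with
$U_t\in\Uc(\bpi_t)$, such that $Y$ has the law of the quantum records and
\begin{equation}\label{repr}
\brho_t=\E\big[\pi^1_t\otimes\dots\otimes\pi^N_t\,\big|\,Y_s,\ s\le t\big].
\end{equation}
In particular, almost surely $\brho_t$ is separable for all $t$.
\item[(ii)] Let $\eta>\eta_N$. There is a pure product state $\brho_0$ such
that, for every control, almost surely $\brho_t$ is entangled for all
sufficiently small $t>0$. If moreover $\eta>0$ and the measurement is complete,
then $\PP(\brho_t\text{ is entangled})>0$ for every $t>0$, every initial state
and every control.
\item[(iii)] We have $\eta_N\to\eta_\infty$. If $\eta>\eta_\infty$ and
$u\equiv0$, there are $c,t_0,N_0>0$ such that for each $N\ge N_0$ some pure
product state $\brho_0$ gives
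\[
\E[\dist(\brho_t)]\ge c\,t^2,\qquad 0\le t\le t_0 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[two particles versus $N$]\label{thm2}
Let $\beta_N=1$ for even $N$, and $\beta_N=\sqrt{1-N^{-2}}$ for odd $N$.
\begin{enumerate}
\item[(i)] For every model, $\theta_2=\kappa/2$ and
\begin{equation}\label{main}
\beta_N\,\theta_2\le\theta_N\le\sqrt{2-2/N}\;\theta_2 .
\end{equation}
\item[(ii)] If $d=2$ or $r\le2$, then $\theta_N\le\theta_2$ for all $N$. Hence
$\eta_N=\eta_2$ for even $N$, and $\eta_\infty=\eta_2$.
\item[(iii)] Suppose that $\psi,L_1\psi,\dots,L_r\psi$ are linearly independent
for some unit vector $\psi$. Then $\theta_2<\infty$ if and only if
\begin{equation}\label{span}
A=\sum_{a,b}J_{ab}\,L_a\otimes L_b+O\otimes I+I\otimes O'
\end{equation}
for some matrices $J,O,O'$. In that case
$\theta_N=\theta_N(\psi,\dots,\psi)=\|J\|/2$ for all $N\ge2$.
\item[(iv)] For every $N$ there is a model with $\theta_2=1/2$ that attains the
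upper bound in \eqref{main}. In every dimension $d\ge3$ there are models for
which $\theta_3/\theta_2$ is arbitrarily close to the upper bound $2/\sqrt3$.
All these models can be chosen with a complete measurement.
\end{enumerate}
\end{theorem}

Both proofs use a dual description of $\theta_N$. A \emph{test family} at
$\bpsi$ is a finite family of vectors $w_{\alpha j}\perp\psi_j$ such that
\begin{equation}\label{iso}
\sum_\alpha w_{\alpha j}w_{\alpha j}^\top=0\qquad\text{for each }j=1,\dots,N.
\end{equation}
Its interaction term and its noise term are
\[
\Ic(w)=\frac1N\sum_\alpha\sum_{j\ne k}
\langle w_{\alpha j}\otimes w_{\alpha k},K_{jk}\rangle,\qquad
\Nc(w)=\sum_{\alpha,j}|G_j^\dag w_{\alpha j}|^2 .
\]
Lemma~\ref{lem1} states that, for $0\le s<\infty$,
\begin{equation}\label{dual}
\theta_N(\bpsi)\le s\iff|\Ic(w)|\le s\,\Nc(w)
\ \text{ for every test family $w$ at }\bpsi .
\end{equation}
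This lemma and Lemma~\ref{lem2} are proved at the end of the section.

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
\paragraph{Construction of the particles}
Let $\eta\le\eta_N$. The sets
$\Uc_\eta(\bpi)=\{U\in\Uc(\bpi):\|U\|\le1-\eta\}$ are nonempty, compact and
convex, and their graph is closed. Their element of least Hilbert--Schmidt norm
is a Borel function $U^*(\bpi)$. We work under $\QQ$, where $Y$ is a Brownian
motion, and we define $B$ by \eqref{obs}. Choose $\bpi_0$ independent of $Y$,
with $\E[\pi^1_0\otimes\dots\otimes\pi^N_0]=\brho_0$.

For $n\ge1$, put $U_t=U^*(\bpi_{\lfloor nt\rfloor/n})$. On each time step,
generate $Z$ with the brackets \eqref{noise} from an independent Brownian
motion. Set $\pi^j=\phi^j\phi^{j\dag}/|\phi^j|^2$ and
$\ell^j_a=\tr(L_a\pi^j)$, where
\begin{align*}
\dd\phi^j&=\Big(-\iu H^j-\tfrac12\sum_aL_a^\dag L_a\Big)\phi^j\dd t
+\sum_aL_a\phi^j\,\dd\chi^{ja},\\
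\dd\chi^j&=\sqrt\eta\,\dd Y^j+\dd Z^j
+\big((1-\eta)\bar\ell^j+U_{jj}\ell^j\big)\dd t .
\end{align*}
The coefficients are locally Lipschitz as long as no $\phi^j$ vanishes. Each
$\phi^j$ solves a linear equation with bounded coefficients, so it neither
vanishes nor explodes. By It\^o's formula, $\dd\pi^j$ is the first line of
\eqref{part} plus
\[
\sum_a(L_a-\ell^j_a)\pi^j\Big(\dd\chi^{ja}
-\big(\bar\ell^j+\eta\ell^j+U_{jj}\ell^j\big)_a\dd t\Big)+\text{adjoint}.
\]
The large parenthesis equals $\sqrt\eta\,\dd B^{ja}+\dd Z^{ja}$, so
\eqref{part} holds.

All coefficients of \eqref{part} are bounded. The laws of
$(\bpi,Y,Z,\int u\,\dd t,\int U\dd t)$ are therefore tight, and we take a limit
along a subsequence. The joint law of $(Y,\int u\,\dd t)$ does not depend on
$n$, so $u$ remains the same functional of $Y$. By uniform integrability,
$(Y,Z)$ is a martingale in the filtration of the limit processes, with the
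limiting brackets. Stochastic integrals converge jointly with their integrands
and integrators when the brackets and drift variations of the integrators are
uniformly bounded \cite[Theorem 2.2]{KP}. Hence \eqref{part} holds in the
limit.

It remains to check the constraint on $U$. For any matrix $\Theta$, the
function
$f_\Theta(\bpi)=\max_{U\in\Uc_\eta(\bpi)}\re\tr(\Theta^\dag U)$ is bounded and
upper semicontinuous. Skorokhod's representation and Fatou's lemma give, in the
limit,
\[
\int_s^t\re\tr(\Theta^\dag U_v)\dd v\le\int_s^tf_\Theta(\bpi_v)\dd v,
\qquad s<t.
\]
Taking $\Theta$ in a countable dense set, we obtain $U_t\in\Uc_\eta(\bpi_t)$
for almost every $t$, which suffices.

\paragraph{Identification of the filter}
Let $\pi,\pi'$ be rank-one projectors, and put $q=I-\pi$, $q'=I-\pi'$,
$P=\pi\otimes\pi'$. Multiplying $AP$ on the left by
$I=q\otimes q'+I\otimes\pi'+\pi\otimes I-P$ gives
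\begin{equation}\label{split}
-\iu[A,P]=-\iu[A^{\pi'},\pi]\otimes\pi'-\iu\,\pi\otimes[A^{\pi},\pi']
+\big(-\iu(q\otimes q')AP+\text{adjoint}\big).
\end{equation}
By \eqref{noise} and \eqref{match}, for $j\ne k$ the It\^o term
$\dd\pi^j\otimes\dd\pi^k$ is the last parenthesis of \eqref{split} multiplied
by $\dd t/N$. The other two terms of \eqref{split} are supplied by the
empirical means. Thus $\Pi_t=\pi^1_t\otimes\dots\otimes\pi^N_t$ satisfies
\[
\dd\Pi_t=\Lc_t\Pi_t\,\dd t+\sum_{j,a}\Big(\sqrt\eta\big(\bL_{ja}\Pi_t
+\Pi_t\bL_{ja}^\dag\big)-h^{ja}_t\Pi_t\Big)\dd B^{ja}_t+\dd\mathbf M_t,
\]
where $\mathbf M$ is an integral of bounded processes against $Z$ and $\bar Z$.

Let $\dd\Lambda_t=\Lambda_t\,h_t\cdot\dd Y_t$ with $\Lambda_0=1$. Then
$\Lambda_t\Pi_t$ solves \eqref{lin} with the additional term
$\Lambda_t\dd\mathbf M_t$. Let $\Phi_t$ be the solution operator of
\eqref{lin}. It is a functional of $Y$, and $\Phi_t^{\pm1}$ have moments of all
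orders. Since $\mathbf M$ has zero bracket with $Y$,
\[
\Lambda_t\Pi_t=\Phi_t\Big(\Pi_0+\int_0^t\Lambda_s\Phi_s^{-1}\dd\mathbf M_s\Big).
\]
The integral is a square-integrable martingale orthogonal to $Y$. By It\^o's
representation theorem, its conditional expectation given $(Y_s)_{s\le t}$
vanishes. Hence $\E_\QQ[\Lambda_t\Pi_t\mid Y_s,\,s\le t]=\Phi_t\brho_0=R_t$.
Under $\Lambda_T\QQ$, the process $B$ is a Brownian motion, $Z$ is still a
martingale, and $Y$ has density $\tr R_T$. Bayes' formula gives \eqref{repr}.
Separability holds for all times simultaneously by continuity. This proves (i).

\paragraph{An entanglement witness}
Given a test family $w$ at $\bpsi$, let $\mathbf s_{\alpha j}$ be
$\psi_jw_{\alpha j}^\dag$ acting on particle $j$. Set
\[
S_\alpha=\sum_j\mathbf s_{\alpha j},\qquad X_\alpha=S_\alpha+S_\alpha^\dag,
\qquad D=\sum_\alpha[S_\alpha,S_\alpha^\dag],
\]
\[
\mathbf V=\sum_\alpha X_\alpha^2-D
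=\sum_\alpha\big(S_\alpha^2+S_\alpha^{\dag2}+2S_\alpha^\dag S_\alpha\big).
\]
Let $\sigma$ be any pure product state, with expectation $\langle\cdot\rangle$.
For $\mathbf s=\mathbf s_{\alpha j}$ we have $\mathbf s^2=0$, and therefore
\[
\Var_\sigma(\mathbf s+\mathbf s^\dag)=\langle[\mathbf s,\mathbf s^\dag]\rangle
+2\big(\langle\mathbf s^\dag\mathbf s\rangle-|\langle\mathbf s\rangle|^2\big)
-2\re\big(\langle\mathbf s\rangle^2\big).
\]
The middle term is nonnegative. The last term sums to zero over $\alpha$, by
\eqref{iso}. Variances add over the particles, so
\begin{equation}\label{lur}
\sum_\alpha\Var_\sigma X_\alpha\ge\tr(\sigma D).
\end{equation}
In particular, $\mathbf V$ has nonnegative expectation in every separable state.

Now let $\Psi=\psi_1\otimes\dots\otimes\psi_N$ and $\Pi=\Psi\Psi^\dag$. Since
$S_\alpha\Psi=0$, the vector $\mathbf V\Psi$ is the sum, over $\alpha$ and
$j\ne k$, of the vectors obtained from $\Psi$ by replacing $\psi_j,\psi_k$ with
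$w_{\alpha j},w_{\alpha k}$. It is orthogonal to $\mathbf O_j\Psi$ for every
one-particle operator $O$. Consequently
\[
\tr(\mathbf V\Pi)=0,\qquad
\langle\mathbf V\Psi,-\iu\mathbf H_t\Psi\rangle=\Ic(w),\qquad
\sum_{j,a}\langle\bL_{ja}\Psi,\mathbf V\bL_{ja}\Psi\rangle=2\Nc(w).
\]
With $\mathcal M_t\brho=\Lc_t\brho-\eta\sum_{j,a}\bL_{ja}\brho\bL_{ja}^\dag$,
we obtain, for any value of the control,
\begin{equation}\label{rate}
\tr(\mathbf V\mathcal M_t\Pi)=-2\delta(w),\qquad
\delta(w):=-\re\Ic(w)-(1-\eta)\Nc(w).
\end{equation}
If $\theta_N(\bpsi)>1-\eta$, then \eqref{dual} gives a test family with
$\delta(w)>0$, after multiplication by a common phase.

\paragraph{Entanglement for fixed $N$}
Let $\eta>\eta_N$, and take such $\bpsi$ and $w$. We remove the stochastic
integral from \eqref{lin}, as in the classical pathwise form of filtering. For
$t\ge s$, let
\[
\dd g_t=\sqrt\eta\sum_{j,a}\bL_{ja}g_t\,\dd Y^{ja}_t,\qquad g_s=I.
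\]
This is a tensor product of invertible one-particle matrices. By It\^o's
formula, $\tilde R_t=g_t^{-1}R_t(g_t^\dag)^{-1}/\tr R_s$ solves
\begin{equation}\label{ode}
\frac{\dd}{\dd t}\tilde R_t
=g_t^{-1}\mathcal M_t\big(g_t\tilde R_tg_t^\dag\big)(g_t^\dag)^{-1},
\qquad\tilde R_s=\brho_s .
\end{equation}
Suppose that $\|g_t-I\|\le\varepsilon\le1/2$ on $[s,s+\tau]$, with $\tau\le1$.
Then \eqref{rate} and \eqref{ode} give
\begin{equation}\label{short}
\tr(\mathbf V\tilde R_{s+\tau})\le-2\delta(w)\tau
+C\big(\tau\varepsilon+\tau^2+\|\brho_s-\Pi\|_1\big),
\end{equation}
with a deterministic constant $C$. Conjugation by a product operator preserves
the cone of separable matrices. So $\brho_{s+\tau}$ is entangled whenever the
right side is negative. The first claim of (ii) follows by taking $s=0$ and
$\brho_0=\Pi$, since $g$ is continuous.

For the second claim, fix $t>0$. The set $\{\bpsi:\theta_N(\bpsi)>1-\eta\}$ is
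nonempty, and it is open because the graph of $\Uc_\eta$ is compact. It thus
contains finitely many configurations $\bpsi^i$ whose product vectors span
$\HH^{\otimes N}$. Let $\Pi^i$ be the corresponding states. There is $c_0>0$
such that every state $\brho$ satisfies $\tr(\brho\Pi^i)\ge c_0$ for some $i$.
Choose $\varepsilon$, then $\tau<t/2$, then $\varepsilon'$, small enough that:
\begin{itemize}
\item for each $i$, the bound \eqref{short} for $\bpsi^i$ is negative when
$\|\brho_s-\Pi^i\|_1\le\varepsilon'$;
\item the event $\sup_{[s,s+\tau]}\|g-I\|\le\varepsilon$ has positive
$\QQ$-probability.
\end{itemize}
That event is independent of the past under $\QQ$. It therefore suffices to
show that $\min_i\|\brho_{t-\tau}-\Pi^i\|_1\le\varepsilon'$ with positive
probability.

Let $F_i=\bigotimes_j\exp(\lambda\psi^i_j\psi_j^{i\dag})$. For $\lambda$ large,
$F_i\brho F_i/\tr(F_i\brho F_i)$ is within $\varepsilon'/2$ of $\Pi^i$ whenever
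$\tr(\brho\Pi^i)\ge c_0$. Start $g$ at $s=t-\tau-\tau'$, and choose $i$
according to $\brho_s$. By completeness and $\eta>0$, there are real numbers
$y^{ja},c_1$ with $\sqrt\eta\sum_{j,a}y^{ja}\bL_{ja}=\log F_i+c_1I$. By the
support theorem \cite{SV}, the support of the law of $g$ contains the solution
of its Stratonovich equation with $\dd Y$ replaced by $y\,\dd v/\tau'$. Hence,
with positive conditional probability,
\[
g_{s+v\tau'}=e^{c_1v}F_i^{\,v}+O(\tau')\qquad\text{uniformly in }0\le v\le1 .
\]
On this event $g^{\pm1}$ are bounded independently of small $\tau'$, and
\eqref{ode} gives $\tilde R_{s+\tau'}=\brho_s+O(\tau')$. For $\tau'$ small we
conclude that $\|\brho_{t-\tau}-\Pi^i\|_1\le\varepsilon'$. This proves (ii).

\paragraph{Replication}
Take a configuration of $n$ particles and a test family $w$ at it. For
$N\ge n$, let $k=\lfloor N/n\rfloor$, and form groups $I_1,\dots,I_n$ of $k$
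particles each. Give every particle of $I_l$ the state $\psi_l$ and the vectors
$w_{\alpha l}/\sqrt k$. The remaining particles form a group $I_0$, with state
$\psi_1$ and zero vectors. This defines a test family $w^N$. Pairs inside a
group do not contribute to $\Ic$, by \eqref{iso}. Hence
\[
\Nc(w^N)=\Nc(w),\qquad\Ic(w^N)=\frac{kn}{N}\,\Ic(w).
\]
By \eqref{dual}, $\theta_N\ge(kn/N)\theta_n$, so $\theta_N\to\sup_n\theta_n$.

If $\eta>\eta_\infty$, we can fix $n$ and $w$ such that
$\delta(w^N)\ge\delta_0>0$ for all large $N$. For the rest of the proof,
$u\equiv0$, $\brho_0=\Pi$ is the replicated product state, and
$X_\alpha,D,\mathbf V$ are built from $w^N$. All constants are now independent
of $N$. Define
\[
\Delta(\brho)=\tr(\brho D)-\sum_\alpha\Var_{\brho}X_\alpha
=-\tr(\brho\mathbf V)+\sum_\alpha\tr(\brho X_\alpha)^2 .
\]
We prove below that
\begin{equation}\label{two}
\E[\Delta(\brho_t)]\ge2\delta_0t-Ct^{3/2},\qquad
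\Delta(\brho)\le C\dist(\brho)^{1/2}\ \text{ for every state }\brho .
\end{equation}
Together with Jensen's inequality, these two bounds give (iii).

\paragraph{The averaged state}
Let $\langle\cdot\rangle_t$ be the expectation in the state
$\E\brho_t=e^{t\Lc}\Pi$, and put
$c_t(p,p')=\langle pp'\rangle_t-\langle p\rangle_t\langle p'\rangle_t$. An
\emph{average} is an operator $\mu=\frac1N\sum_{j\in I_l}\mathbf O_j$, with $O$
in a fixed Hermitian basis. A \emph{polynomial} is a noncommutative polynomial
in the averages, with degree and coefficients bounded uniformly in $N$. Thus $D$
and $X_\alpha/\sqrt N$ are polynomials of degree one. For the adjoint generator
$\Lc^*$, each $\Lc^*\mu$ is a polynomial of degree at most two.

A polynomial $p$ satisfies $\|[\mathbf O_j,p]\|\le C/N$. Therefore
\[
\Gamma(p,p'):=\Lc^*(pp')-(\Lc^*p)p'-p\,\Lc^*p'
=\sum_{j,a}[\bL_{ja}^\dag,p][p',\bL_{ja}]
\]
has norm at most $C/N$. By induction on the degree, $\Lc^*p$ is a polynomial up
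to an error of norm $O(1/N)$. Moreover,
\begin{equation}\label{cov}
\frac{\dd}{\dd t}c_t(p,p')=c_t(\Lc^*p,p')+c_t(p,\Lc^*p')
+\langle\Gamma(p,p')\rangle_t .
\end{equation}
The identity
$pp'-\langle p\rangle\langle p'\rangle
=p(p'-\langle p'\rangle)+\langle p'\rangle(p-\langle p\rangle)$
shows, again by induction, that
$c_t(p^\dag,p)\le C\sum_\mu c_t(\mu,\mu)$. The last sum is $O(1/N)$ at $t=0$.
By \eqref{cov}, the Cauchy--Schwarz inequality and Gronwall's lemma, it stays
$O(1/N)$ on $[0,T]$. Using \eqref{cov} once more, we find that for all
polynomials $p,p'$,
\begin{equation}\label{lip}
\langle p\rangle_t\ \text{ and }\ Nc_t(p,p')\
\text{ are bounded and Lipschitz in $t$, uniformly in $N$.}
\end{equation}
If $p$ has degree one, then $\Lc^*p$ and $N\Gamma(p,p)$ are polynomials. So
\eqref{cov} and \eqref{lip} show that the derivative of
$t\mapsto\Delta(\E\brho_t)$ is uniformly Lipschitz. We have $\Delta(\Pi)=0$ and
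$\langle X_\alpha\rangle_0=0$. Formula \eqref{rate}, with $\eta$ replaced by
$0$, then yields
\begin{equation}\label{avg}
\Delta(\E\brho_t)=-2\big(\re\Ic(w^N)+\Nc(w^N)\big)t+O(t^2).
\end{equation}

\paragraph{The gain from conditioning}
Let $x^\alpha_t=\tr(\brho_tX_\alpha)$. The definition of $\Delta$ gives
\begin{equation}\label{total}
\E[\Delta(\brho_t)]=\Delta(\E\brho_t)+\sum_\alpha\Var(x^\alpha_t).
\end{equation}
Fix $\alpha$ and drop it from the notation. Set
\[
b_{ja}=2\sqrt\eta\,\re\langle w^N_j,L_a\psi_j\rangle,\qquad y_t=b\cdot Y_t,
\qquad F=\sqrt\eta\sum_{j,a}b_{ja}\bL_{ja}.
\]
Then $|b|\le C$, the operator $F/\sqrt N$ is a polynomial, and
$\dd y_t=\tr(\brho_t(F+F^\dag))\dd t+b\cdot\dd W_t$. For Hermitian $O$ we have
$\Var(\tr(\brho_tO))\le c_t(O,O)$. By \eqref{lip}, the drifts of $x_t$ and
$y_t$ thus have bounded variances. In particular,
$\Var(y_t)=|b|^2t+O(t^{3/2})$.

By \eqref{bel}, the bracket of $x$ and $y$ has density
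$\tr(\brho_t(XF+F^\dag X))-x_t\tr(\brho_t(F+F^\dag))$. It\^o's formula gives
\[
\frac{\dd}{\dd t}\Cov(x_t,y_t)
=\Cov\big(\tr(\brho_t\Lc^*X),y_t\big)+2\re c_t(X,F).
\]
The first term is $O(\sqrt t)$. The second equals $|b|^2$ at $t=0$, and it is
Lipschitz by \eqref{lip}. Therefore
\[
\Var(x_t)\ge2\Cov(x_t,y_t)-\Var(y_t)=|b|^2t+O(t^{3/2}).
\]
By \eqref{iso}, $\sum_\alpha\langle w^N_{\alpha j},L_a\psi_j\rangle^2=0$, so
the sum of $|b|^2$ over $\alpha$ is $2\eta\Nc(w^N)$. With \eqref{avg} and
\eqref{total}, this proves the first bound in \eqref{two}.

\paragraph{Distance to the separable states}
Let $x$ be a real random variable with mean $m$ and fourth central moment
$m_4$. For all $c\in\mathbb R$ and $\lambda>0$,
\begin{equation}\label{trunc}
\E\min\big((x-c)^2,\lambda^2\big)\ge\Var(x)-16\,m_4/\lambda^2 .
\end{equation}
Indeed, if $|m-c|\le\lambda/2$, the truncation removes at most
$4(x-m)^2\mathbf 1_{|x-m|>\lambda/2}$ from $(x-c)^2$. If $|m-c|>\lambda/2$, the
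minimum is at least $(x-m)^2\mathbf 1_{|x-m|\le\lambda/4}$.

In a product state, $X_\alpha$ is distributed as a sum of $N$ independent
variables of size $O(N^{-1/2})$, so $m_4\le C$. Let $\sigma$ be separable. Apply
\eqref{trunc} with $c=\tr(\brho X_\alpha)$, and then \eqref{lur}, to each pure
product component of $\sigma$. The truncated observables have norm at most
$\lambda^2$, and $\|D\|\le C$. Replacing $\sigma$ by $\brho$ therefore gives
\[
\sum_\alpha\Var_{\brho}X_\alpha\ge\tr(\brho D)-C\lambda^{-2}
-C(1+\lambda^2)\|\brho-\sigma\|_1 .
\]
Optimizing over $\sigma$ and $\lambda$ proves the second bound in \eqref{two}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
\setcounter{paragraph}{0}
\paragraph{Lower bound}
Assume $\theta_N<\infty$. Put $n=\lfloor N/2\rfloor$ particles in a state
$\psi$, and $n'=N-n$ particles in a state $\varphi$. For $\xi\perp\psi$ and
$\zeta\perp\varphi$, let $(w_{1j},w_{2j})$ be $(\xi,\iu\xi)/\sqrt n$ on the
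first group and $(\zeta,-\iu\zeta)/\sqrt{n'}$ on the second. This is a test
family, and \eqref{dual} gives
\[
\frac{4\sqrt{nn'}}N\big|\langle\xi\otimes\zeta,A(\psi\otimes\varphi)\rangle\big|
\le2\theta_N\big(|G(\psi)^\dag\xi|^2+|G(\varphi)^\dag\zeta|^2\big).
\]
Replace $(\xi,\zeta)$ by $(\lambda\xi,\zeta/\lambda)$ and take the infimum over
$\lambda>0$. Since $2\sqrt{nn'}/N=\beta_N$, we obtain
$\theta_N\ge\beta_N\kappa/2$.

\paragraph{Upper bounds}
Assume $\kappa<\infty$. By \eqref{kappa}, the form
$\langle\xi\otimes\zeta,K(\psi,\varphi)\rangle$ depends only on
$G(\psi)^\dag\xi$ and $G(\varphi)^\dag\zeta$, and its norm in these variables
is at most $\kappa$. In other words,
\begin{equation}\label{factor}
K(\psi,\varphi)=G(\psi)M(\psi,\varphi)G(\varphi)^\top
\qquad\text{with }\|M(\psi,\varphi)\|\le\kappa .
\end{equation}
Given a test family, let $V_j$ be the matrix with columns
$G_j^\dag w_{\alpha j}$. Then $V_jV_j^\top=0$ and $\Nc(w)=\sum_j\|V_j\|_2^2$,
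while
\[
|\Ic(w)|=\frac1N\Big|\sum_{j\ne k}
\tr\big((V_jV_k^\top)^\dag M(\psi_j,\psi_k)\big)\Big|
\le\frac\kappa N\sum_{j\ne k}\|V_jV_k^\top\|_1 .
\]
Lemma~\ref{lem2} and \eqref{dual} give $\theta_N\le\sqrt{2-2/N}\,\kappa/2$. For
$N=2$ the two bounds coincide, and (i) follows. The second part of
Lemma~\ref{lem2} gives in addition
\begin{equation}\label{rk1}
\theta_N\le\theta_2\qquad\text{if }\rank G(\psi)\le1\text{ for all }\psi .
\end{equation}

\paragraph{Few channels}
Assume the hypothesis of (iii). The set $\Omega\subset\C^d$ where
$\psi,L_1\psi,\dots,L_r\psi$ are independent is the complement of a proper
algebraic set. For unit vectors in $\Omega$, the matrix $G(\psi)$ is injective.

Let $\kappa<\infty$. On $\Omega\times\Omega$ the matrix $M$ of \eqref{factor},
evaluated at the normalized vectors, is unique. The entries of $\iu M$ are the
coefficients of $L_a\psi\otimes L_b\varphi$ in $A(\psi\otimes\varphi)$, modulo
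$\psi\otimes\HH+\HH\otimes\varphi$. By Cramer's rule they are holomorphic in
$(\psi,\varphi)$, and they are bounded by $\kappa$. Riemann's extension theorem
and Liouville's theorem show that $\iu M$ is a constant matrix $J$. So
$A'=A-\sum J_{ab}L_a\otimes L_b$ satisfies
$\tr\big(A'(\psi\xi^\dag\otimes\varphi\zeta^\dag)\big)=0$ whenever
$\xi\perp\psi$ and $\zeta\perp\varphi$, first on $\Omega\times\Omega$ and then
everywhere by density. The matrices $\psi\xi^\dag$ span the traceless matrices,
and \eqref{span} follows.

Conversely, \eqref{span} gives $K(\psi,\varphi)=-\iu G(\psi)JG(\varphi)^\top$.
Taking $\varphi=\psi\in\Omega$ shows that $J=J^\top$. The matrix
\begin{equation}\label{const}
U_{jk}=-\iu\Big(\frac1N-\frac{\delta_{jk}}2\Big)J
\end{equation}
belongs to every $\Uc(\bpsi)$ and has norm $\|J\|/2$. At $(\psi,\dots,\psi)$
with $\psi\in\Omega$, condition \eqref{match} forces $U_{jk}=-\iu J/N$ for
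$j\ne k$. Averaging over permutations does not increase the norm, so we may
take $U_{jk}=-\iu J/N+\delta_{jk}J'$ for some $J'$. Its norm is
$\max(\|J'-\iu J\|,\|J'\|)\ge\|J\|/2$. This proves (iii).

If $d=2$, then \eqref{rk1} applies. If $r\le2$, then either $G(\psi)$ is
injective for some $\psi$ and (iii) applies, or \eqref{rk1} applies. This
proves (ii).

\paragraph{Optimality for every $N$}
Take as measurement operators a Hilbert--Schmidt orthonormal basis of the
Hermitian matrices. This measurement is complete, and $|G(\psi)^\dag\xi|=|\xi|$
for $\xi\perp\psi$. For a configuration $\bpsi$, let $\hat K$ be the symmetric
block matrix with off-diagonal blocks $K_{jk}/N$ and zero diagonal blocks. Its
Takagi vectors form a test family with $\Ic=\|\hat K\|_2^2$ and
$\Nc=\|\hat K\|_1$. If $\hat K\ne0$, we deduce
\begin{equation}\label{low}
\theta_N\ge\frac{\|\hat K\|_2^2}{\|\hat K\|_1}
\ge\frac{\|\hat K\|_2}{\sqrt{\rank\hat K}} .
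\end{equation}

Let $\gamma_1,\dots,\gamma_N$ be anticommuting real antisymmetric orthogonal
matrices, of some size $m$. To obtain them, multiply $N$ anticommuting Hermitian
unitary matrices by $\iu$ and regard the results as real linear maps. Set
\[
M_{jk}=(\gamma_j-\gamma_k)/\sqrt2 .
\]
Then $M_{jj}=0$, $M_{kj}=M_{jk}^\top$, and $M_{jk}$ is orthogonal for $j\ne k$.
The block matrix $(M_{jk})$ is a difference of two matrices of rank $m$.

Let $\HH=\HH_0\oplus\HH_1\oplus\dots\oplus\HH_N$, where $\HH_0$ has an
orthonormal basis $e_1,\dots,e_N$ and $\HH_j=\C^m$ for $j\ge1$. Regard $M_{jk}$
as a vector of $\HH_j\otimes\HH_k$, and put
\[
A=A_++A_+^\dag,\qquad A_+=\sum_{j\ne k}M_{jk}\,(e_j\otimes e_k)^\dag .
\]
This operator commutes with the exchange of the factors. Write $\xi_j$ for the
component of $\xi$ in $\HH_j$, and $\xi'=\xi-\xi_0$. For unit vectors
$\psi,\varphi$,
\[
|\langle\xi\otimes\zeta,A_+(\psi\otimes\varphi)\rangle|
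\le\sum_{j,k\ge1}|\xi_j||\zeta_k|\,|\langle e_j,\psi\rangle|\,
|\langle e_k,\varphi\rangle|\le|\xi'||\zeta'| .
\]
In the same way, the term $A_+^\dag$ is bounded by $|\xi_0||\zeta_0|$. The sum
is at most $|\xi||\zeta|$, so $\theta_2\le1/2$. At $\psi_j=e_j$ we have
$K_{jk}=-\iu M_{jk}$. Thus $\|\hat K\|_2^2=m(N-1)/N$ and $\rank\hat K\le2m$,
and \eqref{low} gives $\theta_N\ge\frac12\sqrt{2-2/N}$. By \eqref{main}, both
inequalities are equalities.

\paragraph{Three qutrits}
Let $d\ge3$. Label three vectors $e_j$ of the standard basis by
$j\in\mathbb Z/3\mathbb Z$. Put $E_j=e_{j+1}e_j^\dag$ and
\[
A=\sum_{j,l}(2\delta_{jl}-1)\big(E_j\otimes E_l^\dag+E_l^\dag\otimes E_j\big).
\]
Use an orthonormal Hermitian basis as above, together with $\lambda$ times each
of the $d$ coordinate projectors. Then
\[
|G(\psi)^\dag\xi|^2=|\xi|^2+\lambda^2\sum_{a=1}^d|\xi_a\psi_a|^2
\qquad\text{for }\xi\perp\psi,
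\]
where subscripts now denote coordinates. At the configuration $(e_0,e_1,e_2)$
the added channels contribute nothing, so \eqref{low} applies. For $k=j\pm1$,
\[
A(e_j\otimes e_k)=\pm\big(e_{j+1}\otimes e_{k-1}-e_{j-1}\otimes e_{k+1}\big).
\]
In the bases $(e_{j+1},e_{j-1})$, the nonzero part of $\hat K$ is therefore
\[
-\frac\iu3\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}
\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
It has rank $4$ and $\|\hat K\|_2^2=4/3$. Hence $\theta_3\ge1/\sqrt3$ for every
$\lambda$.

We claim that $\limsup_{\lambda\to\infty}\kappa\le1$. By compactness, it is
enough to bound the left side of \eqref{kappa} by $1$ for unit vectors such
that $\xi,\psi$ have disjoint supports, and likewise $\zeta,\varphi$. Put
$x_j=\langle\xi,E_j\psi\rangle=\bar\xi_{j+1}\psi_j$ and
$y_j=\langle\xi,E_j^\dag\psi\rangle=\bar\xi_j\psi_{j+1}$. Then
$x_jx_{j+1}=y_jy_{j+1}=0$. Any two indices modulo $3$ are adjacent, so each of
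$x,y$ has at most one nonzero entry. Also $|x|^2+|y|^2\le1$. With $x',y'$
defined from $\zeta,\varphi$, we get
\[
|\langle\xi\otimes\zeta,A(\psi\otimes\varphi)\rangle|\le|x||y'|+|y||x'|\le1 .
\]
This proves the claim. By \eqref{main}, $\theta_2\to1/2$ and
$\theta_3\to1/\sqrt3$ as $\lambda\to\infty$, which completes (iv).
\end{IEEEproof}

We now turn to the two lemmas.

\begin{lemma}\label{lem1}
The equivalence \eqref{dual} holds for every configuration $\bpsi$ and every
$0\le s<\infty$.
\end{lemma}
\begin{IEEEproof}
Let $\mathbf G$ be the block diagonal matrix with blocks $G_j$. Let $\hat K$
have off-diagonal blocks $K_{jk}/N$ and zero diagonal blocks. Write $w_\alpha$
for the column vector $(w_{\alpha j})_j$.

Suppose $U\in\Uc(\bpsi)$ and $\|U\|\le s$. Put $v_\alpha=\mathbf G^\dag w_\alpha$.
By \eqref{iso}, the diagonal blocks of $U$ do not contribute to
$\sum_\alpha v_\alpha^\dag U\bar v_\alpha$. This sum thus equals $\Ic(w)$, and
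$|\Ic(w)|\le s\Nc(w)$.

Suppose instead that $\theta_N(\bpsi)>s$. Consider the space of symmetric block
matrices with blocks in $\psi_j^\perp\otimes\psi_k^\perp$ and zero diagonal
blocks. The off-diagonal parts of the matrices $\mathbf GU\mathbf G^\top$, with
$U=U^\top$ and $\|U\|\le s$, form a compact convex subset that does not contain
$\hat K$. So some $\Theta$ in this space satisfies
\[
\re\tr(\Theta^\dag\hat K)>\max_U\re\tr(\Theta^\dag\mathbf GU\mathbf G^\top)
=s\,\|\mathbf G^\dag\Theta\bar{\mathbf G}\|_1 .
\]
Let $P_\varepsilon=(\mathbf G\mathbf G^\dag+\varepsilon I)^{1/2}$, which
preserves $\bigoplus_j\psi_j^\perp$. Take a Takagi factorization
$P_\varepsilon\Theta P_\varepsilon^\top=\sum_\alpha v_\alpha v_\alpha^\top$,
and put $w_\alpha=P_\varepsilon^{-1}v_\alpha$. Then
$\sum_\alpha w_\alpha w_\alpha^\top=\Theta$. So $w$ is a test family, with
\[
\Ic(w)=\tr(\Theta^\dag\hat K),\qquad
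\Nc(w)\le\sum_\alpha|v_\alpha|^2=\|P_\varepsilon\Theta P_\varepsilon^\top\|_1 .
\]
By the polar decomposition of $\mathbf G^\dag$, the last norm tends to
$\|\mathbf G^\dag\Theta\bar{\mathbf G}\|_1$ as $\varepsilon\to0$. Hence
$|\Ic(w)|>s\Nc(w)$ for small $\varepsilon$.
\end{IEEEproof}

\begin{lemma}\label{lem2}
Let $V_1,\dots,V_N$ be complex matrices of the same size with $V_jV_j^\top=0$.
Then
\[
\sum_{j\ne k}\|V_jV_k^\top\|_1\le\sqrt{\frac{N(N-1)}2}\;\sum_j\|V_j\|_2^2 .
\]
If every $V_j$ has rank at most one, the constant can be replaced by $N/2$.
\end{lemma}
\begin{IEEEproof}
Put $\nu_j=\|V_j\|_2$ and $\nu=\sum_j\nu_j$, so that $\nu^2\le N\sum_j\nu_j^2$.
Let $Q_j=(V_j^\dag V_j)^{1/2}$ and $Q=\sum_jQ_j$. By polar decomposition,
$\|V_jV_k^\top\|_1=\|Q_j\bar Q_k\|_1$. In particular $Q_j\bar Q_j=0$, so
$\|Q_j+\bar Q_j\|_2=\sqrt2\,\nu_j$. It follows that
\[
4\tr(Q\bar Q)=\|Q+\bar Q\|_2^2-\|Q-\bar Q\|_2^2\le2\nu^2 .
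\]
H\"older's inequality gives
\[
\|Q_j\bar Q_k\|_1\le\|Q_j^{1/2}\|_4\,\|Q_j^{1/2}\bar Q_k^{1/2}\|_2\,
\|\bar Q_k^{1/2}\|_4=\sqrt{\nu_j\nu_k\tr(Q_j\bar Q_k)} .
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{j\ne k}\|V_jV_k^\top\|_1\Big)^2
\le\tr(Q\bar Q)\sum_{j\ne k}\nu_j\nu_k
\le\frac{\nu^2}2\Big(1-\frac1N\Big)\nu^2 .
\]
This proves the first claim.

In the rank-one case, discard the zero matrices and write
$V_j=\nu_jf_jz_j^\top$, with unit vectors $f_j,z_j$ and $z_j^\top z_j=0$. Set
$a_{jk}=|z_j^\top z_k|$ and $b_{jk}=|z_j^\dag z_k|$. Then
$\|V_jV_k^\top\|_1=\nu_j\nu_ka_{jk}$. For real $s,t$, the vectors
$\sqrt2\re(e^{\iu s}z_j)$ and $\sqrt2\re(e^{\iu t}z_k)$ have unit length, and
their scalar product is
\[
\re\big(e^{\iu(s+t)}z_j^\top z_k+e^{\iu(t-s)}z_j^\dag z_k\big).
\]
A suitable choice of $s,t$ gives $a_{jk}+b_{jk}\le1$. Thus
$b_{jk}^2\le(1-a_{jk})^2$, that is, $2a_{jk}\le1-(b_{jk}^2-a_{jk}^2)$. The
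Hermitian matrices $\omega_j=z_jz_j^\dag-\bar z_jz_j^\top$ satisfy
$\tr(\omega_j\omega_k)=2(b_{jk}^2-a_{jk}^2)$. Summing over all $j,k$, we obtain
\[
2\sum_{j,k}\nu_j\nu_ka_{jk}\le\nu^2-\frac12\Big\|\sum_j\nu_j\omega_j\Big\|_2^2
\le N\sum_j\nu_j^2 ,
\]
which is the second claim.
\end{IEEEproof}

\section{Applications}

\subsection{Qubits with one observation channel}
Let $L=\sigma_z$. By Theorem~\ref{thm2}(iii), $\theta_N$ is finite only if
$A=J\sigma_z\otimes\sigma_z$ up to one-particle terms. The photon exchange
interaction of \cite{CAG},
\[
A_{\rm ex}=\tfrac12(\sigma_x\otimes\sigma_x+\sigma_y\otimes\sigma_y),
\]
is not of this form. So at every efficiency it entangles suitable product
states, and the uniform bound of Theorem~\ref{thm1}(iii) applies.

For $A=J\sigma_z\otimes\sigma_z$ with $J>0$, the two-particle value
$\eta_2=1-J/2$ corresponds to the minimal noise of \cite{KTM,DT}, and it is the
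critical efficiency for every $N$. When $\eta\le\eta_2$, the choice
\eqref{const} is realized by
\[
Z^j=\sqrt{J/2}\,\Big(e^{-\iu\pi/4}\,\hat\beta
+e^{\iu\pi/4}(\beta^j-\hat\beta)\Big)+\sqrt{1-\eta-J/2}\;\zeta^j,
\qquad\hat\beta=\frac1N\sum_k\beta^k .
\]
Here the $\beta^j$ and $\zeta^j$ are independent standard Brownian motions,
real and complex respectively. With this noise, \eqref{part}--\eqref{obs}
produce records with exactly the quantum law. Evaluating their coefficients
takes $O(N)$ operations, apart from the cost of the control. Computing
$\brho_t$ from a given record remains a classical filtering problem.

\subsection{Qubits with three observation channels}
Let $(L_1,L_2,L_3)=(\sigma_x,\sigma_y,\sigma_z)$. Up to one-particle terms, any
interaction is $A=\sum_{a,b}J_{ab}\sigma_a\otimes\sigma_b$ with $J$ real
symmetric. Let $s_1\ge s_2\ge s_3$ be the singular values of $J$.

As $(\xi,\psi)$ runs over orthonormal pairs, the vector
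$(\langle\xi,\sigma_a\psi\rangle)_a$ runs over all $x+\iu y$ with $x,y$
orthonormal in $\mathbb R^3$. Its squared length is $2$. Ky Fan's maximum
principle gives
\[
2\kappa=\max\big(x^\top Jx'-y^\top Jy'\big)=s_1+s_2,
\]
which is the quantity that governs the entangling capability of $A$ in
\cite{Dur}. By Theorem~\ref{thm2},
\[
\eta_\infty=\eta_N=1-\frac{s_1+s_2}4\qquad\text{for every even }N .
\]
For $A_{\rm ex}$ this value is $3/4$. The measurement is complete, so the
threshold also applies to the initial states $\rho_0^{\otimes N}$ of
\cite{CAG}, under any control. If $\eta\le3/4$, the filter is never entangled,
whatever $N$. If $\eta>3/4$ and $N$ is even or large, it is entangled with
positive probability at each time $t>0$.

\section{Conclusions}
The $N$-particle Belavkin equation reduces exactly to classical filtering of
interacting pure states, for all separable initial states, if and only if
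$\eta\le\eta_N$. For qubits, or with at most two channels, a two-particle
computation gives the largest efficiency at which this holds for all $N$. From
dimension three on, a larger population can require more signal loss than a
pair. The optimal factor over all dimensions is $\sqrt{2-2/N}$.

Two questions remain open. We have not determined the optimal factor in a fixed
dimension $d\ge3$ for all $N\ge4$. Also, the lower bound on entanglement that is
uniform in $N$ covers only short times, chosen product states and zero control.
It would be useful to know when such a bound persists at large times, and how a
stabilizing feedback affects it.

\end{document}
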